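# Trading Tensor Orders Between Node Sets in Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maron et al. characterized the equivariant linear layers for data indexed by several node sets, with a separate tensor order for each set. Every order multiplies the size of a tensor by the size of its set, so it matters whether order on one set can replace order on another.

We determine the exchange rate. For matrices with $n$ columns, one order on the columns can always be replaced by $\lfloor\log_2 n\rfloor$ orders on the rows, as long as one column order remains. We construct binary matrices on which $\log_2 n-O(\log\log n)$ row orders are needed for every column order removed, at any depth and width. More precisely, on matrices of recursive teaching dimension at most $t$, the worst-case rate lies between $t-3$ and $t$. It is therefore constant on every proper hereditary class of binary matrices. We also show that mixing tensor types does not avoid the logarithm, and we extend the exchange rate to any number of node sets and to inputs of any order.

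## 1 Introduction

We study functions of a matrix $A\in\mathbb R^{n_1\times n_2}$ whose rows and columns can be renumbered independently. Examples are tables of features and samples, ratings of items by users, and incidence matrices of hypergraphs. Hartford et al. (2018) built equivariant networks for such data in which every hidden channel is again a matrix.

Maron et al. (2019a, Theorem 3) enlarged this model. Their hidden tensors may have $k$ row indices and $l$ column indices, which we call *type* $(k,l)$. They gave a basis for the equivariant linear maps between any two types. The model of Hartford et al. has type $(1,1)$. Comparing all pairs of columns, as attention across samples does, uses type $(1,2)$.

That characterization leaves open which types are needed. A tensor of type $(k,l)$ has $n_1^kn_2^l$ entries. When there are many columns, one would like to keep $l=1$ and compensate with a larger $k$.

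In this paper we find the price of this trade. Say that one type *replaces* another if its networks separate every pair of matrices that networks of the other type separate. This implies uniform approximation on compact sets. Fix $k\ge1$ and $l>l'\ge1$. We show that the least $k'$ for which $(k',l')$ replaces $(k,l)$ on $n\times n$ matrices satisfies

$$
(l-l')\big(\log_2 n-2\log_2\log_2 n-O(1)\big)\ \le\ k'\ \le\ k+(l-l')\lfloor\log_2 n\rfloor . \tag{1}
$$

In the simplest case, replacing $(1,2)$ by $(k',1)$, the answer is $\lfloor\log_2n\rfloor$ or $\lfloor\log_2n\rfloor+1$. Thus pairs of columns can be dispensed with, but tensors of size $n^3$ then give way to tensors of size $n^{\log_2n+O(1)}$.

The quantity behind the logarithm comes from learning theory. It is the recursive teaching dimension $\tau(A)$, which measures how many rows are needed to single out a column. Theorem 1 shows that $\tau(A)$ row orders replace a column order. Theorem 2 gives matrices for which $\tau(A)-3$ are necessary.

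Theorem 3 treats networks that mix types. For instance, a network that uses the types $(k,1)$ and $(1,k)$ together cannot replace type $(2,2)$ unless $k=\Omega(\log n)$. Theorem 4 covers several node sets. Order on a set can be traded at a logarithmic rate if the input has one index in that set, and at no rate if it has two or more.

The lower bounds allow arbitrary depth, width and entrywise nonlinearities. The upper bounds control tensor order only, and we claim no bound on their depth or width.

## 2 Previous work

**Networks on several sets.** Besides the two works above, Maron et al. (2020) study sets of symmetric elements. Dayan et al. (2026) study the expressive power of networks on weight spaces, where each layer of neurons is a node set. In logic, Böker (2019) analyzes color refinement on hypergraphs, and Scheidt and Schweikardt (2023) characterize a counting logic with separate vertex and hyperedge variables. We know of no earlier result giving the rate at which order on one set replaces order on another.

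**Expressive power of graph networks.** On a single node set, tensor order corresponds to the Weisfeiler–Leman hierarchy (Maron et al., 2019b; Geerts, 2020; Azizian and Lelarge, 2021). This hierarchy is strict by Cai, Fürer and Immerman (1992). Applied to the union of rows and columns, it measures only the total order $k+l$.

We borrow several tools from this literature:

- Proposition 1 is a two-sorted form of the known correspondence with the bijective game of Hella (1996).
- Our hard matrices adapt the parity construction of Cai et al., with grids as in Fürer (2001) and an escape argument as in Dawar and Richerby (2007).
- The counting argument in Proposition 5 follows Roberson (2022).
- Section 5 uses substitution by parities, as in Berkholz and Nordström (2016).

**Teaching.** The recursive teaching dimension was introduced by Zilles et al. (2011). The form of the definition used here, and its logarithmic bound, appear in Doliwa et al. (2014). Hu et al. (2017) proved that every finite binary concept class of VC dimension $d$ has recursive teaching dimension $O(d^2)$.

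## 3 Replacing column order by row order

We first fix the model. Types are ordered coordinatewise. An *architecture* is a downward closed set $D$ of types that contains $(1,1)$. A *$D$-network* alternates equivariant affine layers with entrywise ReLU, and each of its states is a finite list of tensors with types in $D$. Depth, width and weights are unrestricted and may depend on $n_1,n_2$. For $k,l\ge1$ we also write $(k,l)$ for the architecture of all types at most $(k,l)$.

A network with output type $(0,0)$ is *invariant*. We say that $D$ *separates* two matrices of the same size if some invariant $D$-network takes different values on them.

Separation governs approximation in the usual way (Chen et al., 2019; Azizian and Lelarge, 2021). Networks can be run in parallel and followed by a multilayer perceptron. Hence the uniform closure of the invariant $D$-networks on a compact set is an algebra containing the constants. By the Stone–Weierstrass theorem, it consists of all continuous functions that agree on the pairs $D$ does not separate.

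Next we describe separation combinatorially. A *partial isomorphism* from $A$ to $A'$ is an injective map $f$, sending some rows to rows and some columns to columns, such that $A_{ic}=A'_{f(i)f(c)}$ on its domain. Its type counts the rows and columns in its domain. A *$D$-matching* is a nonempty family $\mathcal F$ of partial isomorphisms with types in $D$ that has two properties.

- **(R)** Every restriction of a member of $\mathcal F$ is in $\mathcal F$.
- **(E)** Let $f\in\mathcal F$, and suppose its type with one more row is in $D$. Then there is a bijection $\pi$ from the rows of $A$ to the rows of $A'$ such that $f\cup\{x\mapsto\pi(x)\}\in\mathcal F$ for every row $x$. The same holds for columns.

In particular, $\pi$ agrees with $f$ where both are defined.

Let $\mathcal F_D(A,A')$ be the family of injective maps $f$, with type in $D$, such that
$$H(A)_{\mathbf a}=H(A')_{f(\mathbf a)}\tag{2}$$
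for every $D$-network $H$ and every output index $\mathbf a$ with entries in $\operatorname{dom}f$.

**Proposition 1.** *(i) If there is a $D$-matching from $A$ to $A'$, then $D$ does not separate them. This remains true when ReLU is replaced by arbitrary functions, applied entrywise to lists of tensors of the same type.*

*(ii) If $D$ does not separate $A$ and $A'$, then $\mathcal F_D(A,A')$ is a $D$-matching. It is closed under composition with automorphisms of $A'$.*

The proof is in Appendix A.

### 3.1 Naming columns

Two columns are *twins* if they are equal as vectors. A set $S$ of rows *singles out* a column $c$ within a set $K$ of columns if every member of $K$ that agrees with $c$ on $S$ is a twin of $c$. The *recursive teaching dimension* $\tau(A)$ is the least $t$ such that every nonempty set $K$ of columns has some member that is singled out within $K$ by at most $t$ rows.

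For every real matrix,
$$\tau(A)\le\lfloor\log_2n_2\rfloor.\tag{3}$$
Indeed, as long as $K$ contains two columns that are not twins, choose a row on which $K$ is not constant and keep the columns with its least frequent value. Each step leaves a nonempty set of at most half the size.

The definition provides only one easily described column in each set. We will apply it to sets of columns that the network cannot tell apart, where a short description of one member transfers to all the others.

Fix $k,l\ge1$ and $t=\tau(A)$. Suppose that $D=(k+t,l)$ does not separate $A$ and $A'$, and put $\mathcal F=\mathcal F_D(A,A')$. The *color* of a column of either matrix is the collection of values that it receives from all $D$-networks with output type $(0,1)$. Members of $\mathcal F$ preserve colors. A *name* of a column $c$ is a set of at most $t$ rows that singles out $c$ among the columns of the same matrix with the same color.

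**Proposition 2.** *(a) If $f\in\mathcal F$, $S$ names $c$, and $S\cup\{c\}\subseteq\operatorname{dom}f$, then $f(S)$ names $f(c)$.*

*(b) Every column of $A$ has a name.*

*(c) Let $f\in\mathcal F$ have at most $l-1$ columns, and let $S\subseteq\operatorname{dom}f$ name a column $c\notin\operatorname{dom}f$. Suppose that $c'\notin\operatorname{im}f$ and $f|_S\cup\{c\mapsto c'\}\in\mathcal F$. Then the column bijection in (E) for $f$ can be chosen with $\pi(c)=c'$.*

*Proof.* (a) Restrict $f$ to $S\cup\{c\}$. Suppose a column $x'$ has the color of $f(c)$, agrees with $f(c)$ on $f(S)$, and differs from it in a row $i'$. Since $|S|+1\le k+t$, property (E) extends $f$ by some pair $i\mapsto i'$. Now delete $c$ from the domain, and use (E) again to add a pair $x\mapsto x'$. Then $x$ has the color of $c$, agrees with $c$ on $S$, and differs from it in row $i$. This contradicts that $S$ names $c$.

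(b) By the definition of $\tau(A)$, some column $c_0$ with the color of $c$ has a name $S_0$. The map $c_0\mapsto c$ belongs to $\mathcal F_D(A,A)$, because reading the diagonal of a tensor is an equivariant linear operation. This family is a $D$-matching, so (E) extends the map to $S_0$. By (a), applied with $A'=A$, the image of $S_0$ names $c$.

(c) Take any bijection $\pi$ given by (E). The column $\pi(c)$ has the color of $c'$ and agrees with $c'$ on $f(S)$. By (a), $f(S)$ names $c'$, so $\pi(c)$ and $c'$ are twins. Neither lies in $\operatorname{im}f$. Swapping them is therefore an automorphism of $A'$ that fixes $\operatorname{im}f$. Compose $\pi$ with this swap. ∎

### 3.2 Freeing a column index

We now let a name stand in for a column while its index is used elsewhere.

**Proposition 3.** *Let $k,l\ge1$. If $(k+\tau(A),l)$ does not separate $A$ and $A'$, then neither does $(k,l+1)$.*

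*Proof.* Keep the notation above. Let $g$ be an injective map with at most $k$ rows and exactly $l+1$ columns. A *witness* for $g$ consists of a column $c\in\operatorname{dom}g$, a name $S$ of $c$, and a map $f\in\mathcal F$ such that

- $f$ is defined on $S\cup(\operatorname{dom}g\setminus\{c\})$ and agrees with $g$ on $\operatorname{dom}g\setminus\{c\}$;
- $f|_S\cup\{c\mapsto g(c)\}\in\mathcal F$.

Since $f$ has at most $l$ columns, its columns are exactly those of $g$ other than $c$.

Let $\mathcal G$ consist of the maps that have a witness, together with the members of $\mathcal F$ that have at most $k$ rows. By Proposition 1, it suffices to show that $\mathcal G$ is a $(k,l+1)$-matching.

*Restrictions.* Let $g$ have a witness $(c,S,f)$. Deleting a row from $g$ keeps the witness valid. Deleting $c$ leaves a restriction of $f$. To delete another column $d$, apply Proposition 2(c) to $f$ without $d$, taking $c'=g(c)$. This gives a member of $\mathcal F$ that extends $g$ without $d$. So (R) holds.

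Every pair of a row and a column in $\operatorname{dom}g$ survives the deletion of some column, because $l+1\ge2$. Hence $g$ is a partial isomorphism.

*Adding a row.* Let $g$ have fewer than $k$ rows and a witness $(c,S,f)$. Restrict $f$ to $S\cup(\operatorname{dom}g\setminus\{c\})$. It then has fewer than $k+t$ rows, so (E) supplies a row bijection $\pi$. For every row $x$, the triple $(c,S,f\cup\{x\mapsto\pi(x)\})$ is a witness for $g\cup\{x\mapsto\pi(x)\}$.

*Adding a column.* Let $g\in\mathcal F$ have at most $k$ rows and exactly $l$ columns. Choose one of its columns $c$ and a name $S$ of $c$. Use (E) to extend $g$ to $S$, then delete $c$, and call the result $f$. Proposition 2(c) gives a column bijection $\pi$ for $f$ with $\pi(c)=g(c)$, so $\pi$ agrees with $g$. For every column $x\notin\operatorname{dom}g$, the triple $(c,S,f\cup\{x\mapsto\pi(x)\})$ is a witness for $g\cup\{x\mapsto\pi(x)\}$.

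All other instances of (E) are inherited from $\mathcal F$. ∎

Applying Proposition 3 a total of $l-l'$ times gives the upper bound.

**Theorem 1.** *Let $k\ge1$ and $l>l'\ge1$. If $(k,l)$ separates two real matrices $A$ and $A'$, then so does*
$$\big(k+(l-l')\,\tau(A),\ l'\big).$$
*In particular, $(k+(l-l')\lfloor\log_2n_2\rfloor,\ l')$ replaces $(k,l)$ on all matrices with $n_2$ columns.*

**Structured matrices.** We have $\tau(A)\le\operatorname{rank}A$, since rows that span the row space determine every column. For binary matrices there is a much more general bound. Call a class *hereditary* if it is closed under renumbering and under taking submatrices.

**Corollary 1.** *For every hereditary class other than the class of all binary matrices, there is a constant $t$ such that $(k+(l-1)t,1)$ replaces $(k,l)$ on the class, for all $k,l\ge1$ and all sizes.*

*Proof.* Regard the columns as subsets of the rows. If they shatter $d$ rows, the matrix contains every binary matrix with $d$ rows and distinct columns. Every binary matrix is a submatrix of one with distinct columns. A proper hereditary class therefore has bounded VC dimension. By Hu et al. (2017), $\tau$ is bounded on it, and Theorem 1 applies. ∎

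## 4 Lower bounds

**Parity matrices.** Let $G$ be a connected loopless multigraph with at least two vertices and edge set $E$. For $x\in\mathbb F_2^E$ put $(\partial x)_v=\sum_{e\ni v}x_e$.

We choose a list of *cells*. Each cell is a set $S\subseteq E$, declared to be a row cell or a column cell. A cell may be *anchored* at a vertex $v$ all of whose edges lie in $S$.

Given $b\in\mathbb F_2^{V(G)}$, the *items* of a cell are the assignments $z\in\mathbb F_2^S$. If the cell is anchored at $v$, we keep only those with $\sum_{e\ni v}z_e=b_v$. The matrix $A^b$ has a row for each item of each row cell and a column for each item of each column cell. An entry is $1$ if the two items agree on their common edges, and $0$ otherwise.

From now on $b$ has a single nonzero coordinate, and we compare $A^0$ with $A^b$. They have the same size. An empty cell has exactly one item, so empty cells pad the matrices to any larger size. The type of a set of cells counts its row cells and column cells.

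**Proposition 4.** *Suppose that every set $P$ of cells with type in $D$ is given a nonempty set $\operatorname{Safe}(P)$ of vertices, such that:*

1. *$\operatorname{Safe}(P)$ contains no anchor of a cell in $P$.*
2. *If $P\subseteq P'$, then $\operatorname{Safe}(P')\subseteq\operatorname{Safe}(P)$.*
3. *If $C\notin P$ and $P\cup\{C\}$ has type in $D$, then every vertex of $\operatorname{Safe}(P)$ is joined to $\operatorname{Safe}(P\cup\{C\})$ by a path that avoids the edges of the cells in $P$.*

*Then there is a $D$-matching from $A^0$ to $A^b$.*

*Proof.* Take a set $U$ of items of $A^0$ with type in $D$, and let $P$ be the set of their cells. Take $w\in\operatorname{Safe}(P)$ and $x$ with $\partial x=b+\mathbf 1_w$. Such an $x$ exists because $G$ is connected. The translation $z\mapsto z+x|_S$ sends $U$ to items of $A^b$, by condition 1. It preserves agreement between items, so it is a partial isomorphism.

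Let $\mathcal F$ be the family of all these maps. Condition 2 gives (R).

For (E), consider each cell $C$ of the kind being added. Let $x_C$ be $x$ plus the indicator of a path from $w$ as in condition 3, with $x_C=x$ if $C\in P$. Then $x_C$ agrees with $x$ on the cells of $P$, and $\partial x_C=b+\mathbf 1_{w'}$ for some $w'\in\operatorname{Safe}(P\cup\{C\})$. Translation by $x_C$ is a bijection between the items of $C$ in the two matrices. Together these bijections form the required $\pi$. ∎

To separate the two matrices we use polynomials. Let $F$ be a bipartite graph with row vertices and column vertices, and put
$$\hom(F,A)=\sum_{\varphi}\ \prod_{ic\in E(F)}A_{\varphi(i)\varphi(c)},$$
where $\varphi$ sends row vertices to rows and column vertices to columns.

**Proposition 5.** *Suppose the vertices of $F$ can be labeled by cells of the corresponding kind, so that:*

1. *For each vertex $v$ of $G$, some vertex $u_v$ of $F$ has a label anchored at $v$.*
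2. *For each edge $e=vv'$ of $G$, the vertices $u_v$ and $u_{v'}$ are joined by a path in $F$ whose labels all contain $e$.*

*Then $\hom(F,A^0)>\hom(F,A^b)$.*

*Proof.* The polynomial counts assignments of items to the vertices of $F$ in which adjacent items agree. Group these assignments by the cells of the items. Each group is the solution set of a linear system over $\mathbb F_2$ in which $b$ appears only on the right-hand side. Its size is either zero or its size for $b=0$, and the latter is positive.

The group belonging to the given labeling is empty for $A^b$. Indeed, in a solution the items at $u_v$ and $u_{v'}$ give the same value to each edge $e=vv'$. Summing the anchor equations over all $v$ then yields $0=\sum_vb_v=1$. ∎

Below, networks evaluate such polynomials using sums and entrywise products. On binary matrices of a given size only finitely many values occur, so ReLU perceptrons compute these products exactly.

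**A first example.** Let $n\ge4$ and $N=\lfloor\log_2n\rfloor$. Let $G$ have two vertices joined by $N$ edges. The row cells are the single edges. There are two column cells, both equal to $E$, anchored at the two vertices. This gives $2N$ rows and $2^N$ columns, which we pad to $n\times n$.

Take $D=(N-1,1)$, and call a vertex safe if its cell is not in $P$. A nontrivial path is needed only when $P$ has no column cell, and then one of the $N$ edges is free. So $D$ does not separate the matrices.

On the other hand, Proposition 5 applies to two column vertices with $N$ common neighbors. The polynomial is $\sum_{c,c'}\big((A^TA)_{cc'}\big)^N$, which type $(1,2)$ computes. With Theorem 1, the least $k'$ for which $(k',1)$ replaces $(1,2)$ is $N$ or $N+1$.

### 4.1 The price of each column order

To make every removed order cost the same amount, we use a grid divided into bands. One column will describe a cut across a whole band, and one row will describe a single edge.

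Fix $l,r\ge2$ and put $h=(l-1)r$. Let $G$ be the grid with vertices $(i,j)$, where $1\le i\le h$ and $1\le j\le lh$. It has $h$ horizontal lines, on which $i$ is fixed, and $lh$ vertical lines. Divide the horizontal lines into $l-1$ *bands* of $r$ consecutive lines. Divide the vertical lines into $l$ *windows* of $h$ consecutive lines.

The row cells are the single edges. For each vertex $v=(i,j)$, with $i$ in band $B$, there is a column cell $S_v$ anchored at $v$. It contains the following edges, whenever they exist:

- the edges at $v$;
- the edge from $(i',j)$ to $(i',j+1)$, for $i'\in B$ with $i'<i$;
- the edge from $(i',j-1)$ to $(i',j)$, for $i'\in B$ with $i'>i$.

Thus $|S_v|\le r+3$. The horizontal edges of $S_v$ lie in the band of $v$, and every edge of $S_v$ has an endpoint on the vertical line of $v$. The matrices have at most $4l^3r^2$ rows and $4l^3r^22^r$ columns.

**Teaching dimension.** In a nonempty set $K$ of columns, choose an item $z$ whose cell $S$ is largest. For each $e\in S$, take the row that assigns $z_e+1$ to $e$. A column is zero in this row exactly when it assigns $z_e$ to $e$. A member of $K$ that agrees with the chosen column on these rows therefore extends $z$. By maximality it is the same assignment, and hence a twin. So both matrices have $\tau\le r+3$.

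**Type $(1,l)$ separates.** Define two kinds of *links* between grid vertices:

- Link $(i,j)$ to $(i+1,j)$, for all $i<h$ and all $j$.
- Link $(\max B,j)$ to $(\min B,j+1)$, for each band $B$ and all $j<lh$.

Let $F$ have a column vertex labeled $S_v$ for each $v$. For each link $vv'$ and each $e\in S_v\cap S_{v'}$, add a row vertex labeled $\{e\}$ and adjacent to both. With $Q=A^TA$,
$$
\hom(F,A)=\sum_{\varphi:V(G)\to\text{columns}}\ \prod_{\text{links }vv'}\big(Q_{\varphi(v)\varphi(v')}\big)^{|S_v\cap S_{v'}|}.\tag{4}
$$

We check condition 2 of Proposition 5. The endpoints of a vertical edge are linked, and both of their cells contain it. The horizontal edge from $(i,j)$ to $(i,j+1)$, in band $B$, belongs to every cell along the chain of links
$$(i,j),\ (i+1,j),\ \dots,\ (\max B,j),\ (\min B,j+1),\ \dots,\ (i,j+1).$$
Hence (4) separates the matrices.

Type $(1,2)$ computes $Q$. To evaluate (4), process the grid vertices by increasing $j$, and by increasing $i$ for equal $j$. When a vertex is reached, every earlier vertex linked to it is the most recent vertex of its own band. It is therefore enough to keep a partial sum with one column index for the most recent vertex of each band.

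To process $v$, add an index for $v$, multiply by the factors of its links to earlier vertices, and sum out the previous vertex of its band, if there is one. This uses at most $(l-1)+1=l$ column indices.

**Smaller types fail.** Let
$$D=\{(k',l'):\ k'+r\max(l',1)<rl\}.\tag{5}$$
This is an architecture, and its types satisfy $k'<h$ and $l'<l$. Call a vertex *safe* for $P$ if its window contains no anchor of $P$ and its vertical line contains no edge of a row cell of $P$.

There are $l$ windows, so some window contains no anchor. Each window has $h$ vertical lines, so each such window contains a line of safe vertices. Conditions 1 and 2 of Proposition 4 are immediate. Note also that an edge with both endpoints in a window without anchors belongs to no column cell of $P$.

For condition 3, let $w\in\operatorname{Safe}(P)$, and let $P\cup\{C\}$ have type $(k',l')\in D$. The path will follow the vertical line of $w$ and then one horizontal line. The vertical part avoids all cells of $P$.

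- Suppose $C$ is a row cell. The window of $w$ still has no anchor, so it contains a vertical line that is safe for $P\cup\{C\}$. Since $k'<h$, some horizontal line contains no edge of a row cell of $P$. Follow it to the safe line. The path stays inside the window, so it also avoids the column cells.

- Suppose $C$ is a column cell. Then $P$ has $l'-1$ column cells. The number of horizontal lines containing an edge of a cell in $P$ is at most
$$k'+(l'-1)r<(l-1)r=h.$$
So one horizontal line is entirely free. Follow it to any vertical line that is safe for $P\cup\{C\}$.

Propositions 4 and 1 now give the lower bound.

**Theorem 2.** *Let $l,r\ge2$, $n_1\ge4l^3r^2$ and $n_2\ge4l^3r^22^r$. There are two matrices in $\{0,1\}^{n_1\times n_2}$, both with $\tau\le r+3$, that are separated by $(1,l)$ but not by the architecture (5). In particular, if $1\le l'<l$ and $(k',l')$ separates them, then*
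$$k'\ge(l-l')\,r.$$

For large $n_1=n_2=n$, take $r=\lfloor\log_2n-2\log_2\log_2n-\log_2(4l^3)\rfloor$. Together with Theorem 1, this proves (1).

### 4.2 Mixed types

A network might use high row order in some tensors and high column order in others. We show that logarithmic order is still needed.

Let $k,l\ge1$ with $(k,l)\ne(1,1)$, and let $N\ge2$. Let $G$ have $k+l$ vertices, with $N$ parallel edges between any two. The edges at each vertex form an anchored cell. We make $k$ of these row cells and $l$ of them column cells. Each single edge is both a row cell and a column cell. The matrices have $2^{O((k+l)N)}$ rows and columns.

Let $D$ consist of the types $(k',l')\not\ge(k,l)$ with $k'+l'\le N$. Call a vertex safe if its cell is not in $P$. A safe vertex exists because the type of $P$ is not at least $(k,l)$. In condition 3, $P$ has fewer than $N$ cells, so any two safe vertices are joined by a free edge. Thus Proposition 4 applies.

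Now let $F$ have one vertex for each anchored cell. Join those of different kinds directly. Join any two of the same kind through $N$ common neighbors, labeled by the edges they share. Proposition 5 applies to the resulting polynomial
$$
\sum_{i_1,\dots,i_k}\ \sum_{c_1,\dots,c_l}\ \prod_{p,q}A_{i_pc_q}\ \prod_{p<p'}\big((AA^T)_{i_pi_{p'}}\big)^N\prod_{q<q'}\big((A^TA)_{c_qc_{q'}}\big)^N .
$$
Type $(k,l)$ computes it, since $AA^T$ occurs only if $k\ge2$ and $A^TA$ only if $l\ge2$. We have proved:

**Theorem 3.** *Fix $k,l\ge1$. An architecture that replaces $(k,l)$ on binary $n\times n$ matrices contains either $(k,l)$ itself or a type of total order $\Omega(\log n)$.*

This determines the hierarchy of finite architectures whose maximal types have both orders positive. One of them replaces another at all sizes exactly when it contains the other.

## 5 Generalizations to more node sets

We turn to node sets $V_1,\dots,V_m$ and ask whether order on $V_m$ can be replaced by order on the others. Write a type as $(\kappa,l)$, where $\kappa$ lists the first $m-1$ orders. The input has type $(\rho,\rho_m)$, and architectures must contain this type. The definition of a matching, and Proposition 1 with its proof, apply unchanged.

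**Upper bound for $\rho_m=1$.** Flatten the input to a matrix whose columns are the nodes of $V_m$. Its rows are the *positions* in $V_1^{\rho_1}\times\dots\times V_{m-1}^{\rho_{m-1}}$. A name is now a set of at most $t$ positions, where $t\le\lfloor\log_2|V_m|\rfloor$ by (3).

Holding a name in the domain of a map takes at most $t\rho_i$ nodes of $V_i$. In Proposition 2(a), the extra row becomes an extra position. Its nodes can be added one at a time when $\kappa\ge\rho$. With these changes, the proofs of Propositions 2 and 3 show that $(\kappa+t\rho,l)$ replaces $(\kappa,l+1)$.

**Lower bound for $\rho_m=1$.** Fix $i<m$ with $d=\rho_i\ge1$. Keep the columns of Section 4.1, and give $V_i$ the nodes $(e,s,\alpha)\in E\times[d]\times\mathbb F_2$. At the position
$$\big((e,1,\alpha_1),\dots,(e,d,\alpha_d)\big),$$
place the old row that assigns $\sum_s\alpha_s$ to $e$. All other positions, including those with padding nodes, receive zero. Make the tensor constant along the remaining node sets. The Gram matrix of its columns is a fixed positive multiple of the old $Q$, so type $(\rho,l)$ separates the two tensors by (4).

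To build a matching, translate the columns by $x$ as before. Translate the nodes of $V_i$ by a vector $y\in\mathbb F_2^{E\times[d]}$ with $\sum_sy_{e,s}=x_e$, and fix all other nodes. This preserves entries.

Put the row cell $\{e\}$ in $P$ only when the domain contains a node $(e,s,\cdot)$ for every $s$. Then $k'$ nodes account for at most $\lfloor k'/d\rfloor$ row cells. A new node adds at most one row cell, determined by its pair $(e,s)$.

When a path is added to $x$, each of its edges $e$ has an index $s$ for which no node $(e,s,\cdot)$ is in the current domain. Flip that coordinate of $y$. The current map is unchanged, so the proof of Proposition 4 goes through. Hence $(\kappa',l')$ fails whenever $\kappa'_i<d(l-l')r$.

**The case $\rho_m\ge2$.** Let $l>l'\ge\rho_m$. Take $r=2$ in Section 4.1, and use the two Gram matrices $Q$ as inputs on $V_m$, constant in all other indices. Order $l$ on $V_m$ separates them by (4).

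Since $l\ge3$, the architecture (5) contains $(1,2)$ and $(0,l-1)$. Restricting a member of its matching to two columns and applying (E) to the rows shows that the member preserves $Q$. Now take the members without rows, and extend them by identity maps on arbitrary subsets of the other node sets. This gives a matching for every type $(\kappa',l-1)$.

The three arguments give the following.

**Theorem 4.** *Let the input have type $(\rho,\rho_m)$, and fix $\kappa\ge\rho$ and $l>l'\ge\rho_m\ge1$.*

*(i) If $\rho_m=1$, then $\big(\kappa+(l-l')\lfloor\log_2|V_m|\rfloor\,\rho,\ l'\big)$ replaces $(\kappa,l)$. Conversely, if all node sets have size $n$ and $(\kappa',l')$ replaces $(\kappa,l)$, then*
$$\kappa'_i\ge\rho_i\,(l-l')\big(\log_2n-O(\log\log n)\big)\qquad\text{for every }i<m.$$

*(ii) If $\rho_m\ge2$ and $|V_m|\ge64l^3$, then no type $(\kappa',l')$ replaces $(\kappa,l)$.*

## Appendix A: Networks and matchings

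We use the characterization of Maron et al. (2019a, Theorem 3). A linear map between tensor types is equivariant exactly when its coefficient at $(\mathbf a,\mathbf b)$ depends only on the equalities among the entries of $\mathbf a$ and $\mathbf b$ within each node set. Likewise, an equivariant bias is any function of the equality pattern of its index.

*Proof of Proposition 1(i).* Let $\mathcal F$ be a $D$-matching. We prove (2) for every $f\in\mathcal F$ and every tensor in the network, by induction over the layers. It holds for the input because $f$ preserves entries, and for biases because $f$ is injective. Entrywise functions preserve it.

By inclusion–exclusion, the equivariant linear maps are spanned by maps that impose only equalities between indices. Such a map has the form
$$
(LH)_{\mathbf b}=\mathbf 1[\mathbf b\text{ satisfies given equalities}]\sum_{x_1,\dots,x_q}H_{\mathbf a(\mathbf b^\circ,x_1,\dots,x_q)}.
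$$
Here $\mathbf b^\circ$ is a subtuple of $\mathbf b$. The index $\mathbf a$ is obtained by reordering and repeating its arguments, using each at least once. So the type of $(\mathbf b^\circ,x_1,\dots,x_q)$ is at most the type of $H$.

Restrict $f$ to the entries of $\mathbf b^\circ$, and apply (E) successively to $x_1,\dots,x_q$. This gives a bijection between the summands for $A$ and those for $A'$. Corresponding summands are equal by induction. Finally, (2) for the empty index says that the invariant outputs agree. ∎

*Proof of Proposition 1(ii).* The family $\mathcal F_D(A,A')$ contains the empty map by assumption. Its members preserve entries, since the identity is a network. Property (R) is immediate, and closure under automorphisms follows from equivariance.

For (E), let $\mathbf a$ list $\operatorname{dom}f$, and consider indices with one more node of the required kind. Call two such indices, in either matrix, *equivalent* if every $D$-network with this output type gives them the same value.

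There are finitely many indices, so finitely many networks distinguish all the classes. Running these in parallel and applying a perceptron computes the indicator of any class on both matrices. Sum this indicator over the added node, and apply (2) at $\mathbf a$. It follows that each class contains as many indices $(\mathbf a,x)$ of $A$ as indices $(f(\mathbf a),x')$ of $A'$. Choose a bijection $\pi$ that matches them within classes.

Equivalent indices have the same equality pattern, since biases detect it. Thus $f\cup\{x\mapsto\pi(x)\}$ is a well-defined injective map. Every index with entries in its domain is obtained from $(\mathbf a,x)$ by deleting, repeating and reordering entries. Reading a tensor at such an index is an equivariant linear operation. Hence the extended map satisfies (2) and belongs to $\mathcal F_D(A,A')$. ∎
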